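# Necessary and sufficient bandwidth conditions for kernel estimators of physically dependent spatial data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $\mathbb R^N$-valued random fields on $\mathbb Z^d$ with bounded marginal and pair densities, whose $\mathbb L^2$ physical dependence measure is $O(|i|^{-ad})$. For compactly supported Lipschitz kernels, we determine the bandwidths for which the Nadaraya-Watson estimator, with iid noise independent of the predictors, obeys the central limit theorem of the independent case throughout this class. The conditions are sufficient on arbitrary sampling regions and necessary on cubes. The minimal bandwidth conditions suffice if and only if $a\ge 1+1/N$ when $N\le4$, and $a>(3N+2)/(2N+4)$ when $N\ge5$. For $N\ge3$, summable dependence can force a polynomial upper bound on the bandwidth. We also solve the corresponding problem for the Parzen-Rosenblatt estimator.

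*AMS Subject Classifications (2020):* 62G08, 62G07, 60G60, 60F05.
*Key words and phrases:* Nadaraya-Watson estimator, irregularly spaced spatial data, physical dependence measure, bandwidth, asymptotic normality, critical exponent.

## 1 Introduction

A kernel estimator uses only the observations that fall in a small window, and these tend to come from distant sites. One therefore expects it to behave as if the data were independent. In this work we determine when a bound on the physical dependence measure guarantees this behaviour.

Let $(X_i)_{i\in\mathbb Z^d}$ be a stationary $\mathbb R^N$-valued random field with marginal density $f$. Let $Y_i=R(X_i,\eta_i)$ be real responses, where the $\eta_i$ are iid and independent of $(X_i)$, and put $r(y)=\mathbb E[R(y,\eta_0)]$. The data are observed on a finite set $\Lambda_n\subset\mathbb Z^d$ of any shape. Fix $x\in\mathbb R^N$, a kernel $\mathrm K$ and a bandwidth $b_n$, and write $\mathrm K_i=\mathrm K((x-X_i)/b_n)$. Define
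$$f_n(x)=\frac{\sum_{i\in\Lambda_n}\mathrm K_i}{|\Lambda_n|b_n^N},\qquad \varphi_n(x)=\frac{\sum_{i\in\Lambda_n}Y_i\mathrm K_i}{|\Lambda_n|b_n^N}.$$
Then $f_n$ is the Parzen-Rosenblatt estimator. The Nadaraya-Watson estimator (NWE) is $r_n(x)=\varphi_n(x)/f_n(x)$, replaced by the mean response if $f_n(x)=0$. For independent data, both are asymptotically normal under the *minimal conditions* $b_n\to0$ and $|\Lambda_n|b_n^N\to\infty$.

For mixing data, asymptotic normality was studied by Robinson [13], Bosq et al. [3] and Biau and Cadre [2], among others. For non-mixing data, see Wu and Mielniczuk [17] and Wang and Woodroofe [15] on linear models, Bardet et al. [1] on weakly dependent series, and Jenish [11] on near-epoch dependent fields. Under the physical dependence measure of Wu [16] and El Machkouri et al. [8], the minimal conditions were reached by El Machkouri [6] for $f_n$ with $N=1$, and by El Machkouri, Fan and Reding [7] for the NWE. The last paper is our starting point. It gives a sufficient rate of decay, and leaves open which rate is needed and which bandwidths remain usable below that rate.

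We answer both questions for polynomial rates and compactly supported Lipschitz kernels, in all dimensions $d$ and $N$. The main tool is an approximation by finitely dependent fields whose long-range term, for $N\ge3$, no longer contains the Lipschitz constant $1/b_n$ of the window (Proposition 1).

Section 2 contains the results, and Section 3 tabulates the critical exponents. The approximation inequality and the counterexamples are developed in Section 4. The theorems are proved in Section 5.

## 2 Main results

We write $|i|$ for the maximum norm on $\mathbb Z^d$ and $\|\cdot\|$ for Euclidean norms. Let
$$X_i=G(\varepsilon_{i-s}\,;\,s\in\mathbb Z^d),\qquad i\in\mathbb Z^d,\tag{1}$$
where $G$ is measurable and the $\varepsilon_s$ are iid. Let $X_i^*$ be the value of $X_i$ when $\varepsilon_0$ is replaced by an independent copy. The physical dependence measure is $\delta_i=(\mathbb E\|X_i-X_i^*\|^2)^{1/2}$. We fix $a\ge1$ and use the following assumptions.

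**(H1)** $\mathrm K$ is Lipschitz, vanishes outside the unit ball and has integral one. Moreover $b_n\to0$ and $|\Lambda_n|b_n^N\to\infty$.

**(H2)** The density $f$ and the densities of the pairs $(X_0,X_i)$, $i\ne0$, are bounded by a common constant, and $f$ is continuous and positive at $x$.

**(H3)** The field is square integrable, has the form (1), and $\sum_{|i|>\ell}\delta_i^2=O(\ell^{-d(2a-1)})$.

**(H4)** The function $r$ is Lipschitz near $x$, and $V(y)=\mathrm{Var}\,R(y,\eta_0)$ is continuous at $x$. The variables $(R(y,\eta_0)-r(y))^2$, for $y$ near $x$, are uniformly integrable.

The tail bound in (H3) holds if $\delta_i=O(|i|^{-ad})$. The limit theorems under study are
$$\sqrt{|\Lambda_n|b_n^N}\left(r_n(x)-\frac{\mathbb E[\varphi_n(x)]}{\mathbb E[f_n(x)]}\right)\xrightarrow[n\to\infty]{Law}\mathcal N\left(0,\frac{V(x)}{f(x)}\int\mathrm K^2\right)\tag{2}$$
and
$$\sqrt{|\Lambda_n|b_n^N}\,\big(f_n(x)-\mathbb E[f_n(x)]\big)\xrightarrow[n\to\infty]{Law}\mathcal N\left(0,f(x)\int\mathrm K^2\right).\tag{3}$$
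They are governed by two conditions.

**(R)** We have $a>1$ and $|\Lambda_n|^{2a-1}b_n^{N+2}\to\infty$. If $a\le\frac{3N+2}{2N+4}$, then also
$$|\Lambda_n|\,b_n^{\beta_R}\to0,\qquad \beta_R=(N+2)\Big(1+\frac{4N(a-1)}{N-2}\Big).$$

**(D)** We have $a>1+1/N$. If $a\le3/2$, then also
$$|\Lambda_n|\,b_n^{\beta_D}\to0,\qquad \beta_D=N+\frac{4N(Na-N-1)}{N-2}.$$

In both conditions the last clause can apply only when $N\ge3$.

**Theorem 1** *If (H1)–(H4) and (R) hold, then (2) holds.*

**Theorem 2** *If (H1)–(H3) and (D) hold, then (3) holds.*

Neither condition can be weakened over this class of fields.

**Theorem 3** *Let $a\ge1$ and $x\in\mathbb R^N$. Assume (H1), and let the $\Lambda_n$ be cubes.*

*(i) If (R) fails, there is a field satisfying (H2) and (H3), with $\delta_i=O(|i|^{-ad})$ and with $f$ smooth and compactly supported, for which (2) fails. The responses can be taken as $Y_i=r(X_i)+\eta_i$, with $r$ affine and $\eta_i$ standard normal.*

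*(ii) If (D) fails, there is a field with the same properties for which (3) fails.*

The first bandwidth requirement in (R) follows from (H1) exactly when $a\ge1+1/N$. The upper bounds on $b_n$ never follow from (H1). Since $(3N+2)/(2N+4)<1+1/N$ exactly when $N\le4$, we obtain the following.

**Corollary 1** *The convergence (2) holds for all models, regions and bandwidths satisfying (H1)–(H4) if and only if*
$$a\ge1+\frac1N\quad(N\le4),\qquad\qquad a>\frac{3N+2}{2N+4}\quad(N\ge5).$$
*The convergence (3) holds whenever (H1)–(H3) hold if and only if $a>\max\{1+1/N,\,3/2\}$.*

Let us compare with [7], where the responses have $2+\theta$ moments. For $\delta_i\asymp|i|^{-ad}$, condition (A3)(ii) of that paper requires $a>5/2+1/N$ even for bounded responses, and the required exponent tends to infinity as $\theta\to0$. The threshold in Corollary 1 is at most 2 and does not involve $\theta$. On the other hand, [7] allows kernels of unbounded support and also treats mixing fields, which we do not consider.

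The proof in [7] goes through the joint normality of $\varphi_n$ and $f_n$. Corollary 1 shows that this route cannot give the optimal result, since for every $N$ there are values of $a$ at which (2) always holds and (3) can fail.

It is known that large bandwidths can destroy the independent behaviour under long memory [17]. Theorem 3 shows that this also happens with summable $\delta_i$ when $N\ge3$. The mechanism is a rare innovation that draws into the window all the observations of a block lying within distance about $\rho$ of $x$. Its cost in $\delta_i^2$ is proportional to $\rho^{N+2}$, while its effect on the variance is proportional to $\rho^{2N}$. The ratio $\rho^{N-2}$ favours long displacements exactly when $N\ge3$.

## 3 Numerical illustration

The table gives the necessary and sufficient condition on $a$, computed from (R) and (D). "All" refers to all bandwidths allowed by (H1), and "usual" to $b_n=|\Lambda_n|^{-1/(N+4)}$.

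| $N$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| (2), all | $\ge2$ | $\ge3/2$ | $\ge4/3$ | $\ge5/4$ | $>17/14$ | $>5/4$ | $>4/3$ |
| (2), usual | $>1$ | $>1$ | $>31/30$ | $>25/24$ | $>73/70$ | $>25/24$ | $>31/30$ |
| (3), all | $>2$ | $>3/2$ | $>3/2$ | $>3/2$ | $>3/2$ | $>3/2$ | $>3/2$ |
| (3), usual | $>2$ | $>3/2$ | $>13/9$ | $>11/8$ | $>33/25$ | $>23/18$ | $>59/50$ |

For example, take $N=6$, $a=9/8$ and $b_n=|\Lambda_n|^{-\omega}$. The minimal conditions allow $0<\omega<1/6$. The convergence (2) is guaranteed exactly for $1/14<\omega<5/32$, and (3) is guaranteed for no $\omega$.

## 4 Preliminary lemmas

The letters $C$ and $c$ denote positive constants that do not depend on the bandwidth, the region, the block sizes or the parameters $t$ and $\rho$ below. We assume (H2) and (H3) up to and including Lemma 4.

We use the Efron-Stein inequality [5, 14]: if $Z$ is a square integrable function of countably many independent variables, and $Z^{(u)}$ is obtained by resampling the $u$-th one, then $\mathrm{Var}\,Z\le\frac12\sum_u\mathbb E(Z-Z^{(u)})^2$. Applied conditionally, it shows that resampling all the $\varepsilon_s$ with $s\in T$ changes $X_i$ by at most $\sum_{s\in T}\delta_{i-s}^2$ in mean square.

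For an integer $\ell\ge1$, put $m=\ell^d$. The *$\ell$-blocks* are the lattice cubes $Q_j=\ell j+[0,\ell)^d$, $j\in\mathbb Z^d$, and we set $Q_j^+=\bigcup_{|u-j|\le1}Q_u$. Take independent copies $\varepsilon^{(\ell,j)}$ of the whole innovation field, one for each pair $(\ell,j)$. For $i\in Q_j$, define $X_i^{[\ell]}$ by (1), using $\varepsilon$ on $Q_j^+$ and $\varepsilon^{(\ell,j)}$ elsewhere.

On each block, $X^{[\ell]}$ has the same law as $X$. Blocks whose indices lie in one of the $3^d$ residue classes modulo 3 are independent. By (H3),
$$\mathbb E\|X_i-X_i^{[\ell]}\|^2\le Cm^{1-2a}.\tag{4}$$

Let $\mathbb B(b)$ be the closed ball of radius $b$ around $x$. Let $\mathcal G(b)$ be the set of $(1/b)$-Lipschitz real functions vanishing outside $\mathbb B(b)$. Such functions are bounded by 1. For $g\in\mathcal G(b)$ and finite $\Lambda$, put
$$S(\Lambda)=\sum_{i\in\Lambda}g(X_i),\qquad S^{[\ell]}(\Lambda)=\sum_{i\in\Lambda}g(X_i^{[\ell]}),\qquad\Lambda_j=\Lambda\cap Q_j.$$
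The two sums have the same mean.

**Lemma 1** *For all $b>0$, $g\in\mathcal G(b)$, $\ell\ge1$ and finite $\Lambda$,*
$$\mathrm{Var}\,S^{[\ell]}(\Lambda)\le C|\Lambda|(b^N+mb^{2N}),\tag{5}$$
$$\frac{\mathbb E|S(\Lambda)-\mathbb ES(\Lambda)|}{|\Lambda|b^N}\le C\left(\frac1{|\Lambda|b^N}+\frac m{|\Lambda|}+\frac1{m^{2a-1}b^{N+2}}\right)^{1/2}.\tag{6}$$
*If $\Lambda$ lies in a single $\ell$-block, then*
$$\mathbb E\big(S(\Lambda)-S^{[\ell]}(\Lambda)\big)^2\le C|\Lambda|(b^{-2}m^{1-2a}+mb^{2N}).\tag{7}$$

*Proof.* By (H2), $\mathbb E[S(\Lambda_j)^2]\le C|\Lambda_j|(b^N+mb^{2N})$. Summing within each residue class gives (5).

The difference $g(X_i)-g(X_i^{[\ell]})$ vanishes unless one of the two points is in $\mathbb B(b)$. By (4) and the Cauchy-Schwarz inequality, its $\mathbb L^1$ norm is at most $C(b^{N-2}m^{1-2a})^{1/2}$. With (5), this gives (6).

For (7), let $T$ and $T'$ count the $i\in\Lambda$ with $X_i\in\mathbb B(b)$ and with $X_i^{[\ell]}\in\mathbb B(b)$ respectively. Distinguishing whether $\max\{T,T'\}\le1$ or not, we get
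$$\big(S(\Lambda)-S^{[\ell]}(\Lambda)\big)^2\le2\sum_{i\in\Lambda}\big(g(X_i)-g(X_i^{[\ell]})\big)^2+8T(T-1)+8T'(T'-1).$$
Now use (4) and (H2). □

The next lemma is a block version of the moment inequality in [8].

**Lemma 2** *Let $a>1$. For each $j$, let $F_j$ be a 1-Lipschitz function on the Euclidean space $(\mathbb R^N)^{\Lambda_j}$, and let $\chi_j\in\{0,1\}$ be a function of $X^{[\ell]}_{\Lambda_j}=(X_i^{[\ell]})_{i\in\Lambda_j}$. Then*
$$\mathrm{Var}\sum_j\chi_j\big(F_j(X_{\Lambda_j})-F_j(X^{[\ell]}_{\Lambda_j})\big)\le C|\Lambda|m^{1-2a}.$$

*Proof.* The variables $\zeta_u=((\varepsilon_s)_{s\in Q_u},\varepsilon^{(\ell,u)})$ are independent. We claim that resampling $\zeta_u$ changes the $j$-th term by at most $|\Lambda_j|^{1/2}\alpha_{j-u}$ in $\mathbb L^2$, where
$$\alpha_v=Cm^{1/2-a}\ \text{ for }|v|\le1,\qquad\alpha_v^2=\sum_{|w-\ell v|<\ell}\delta_w^2\ \text{ for }|v|\ge2.$$
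For $|j-u|\le1$, bound the change by twice the norm of the term and use (4). For $|j-u|\ge2$, the vector $X^{[\ell]}_{\Lambda_j}$ does not change, and the Lipschitz property gives the claim.

For $k\ge1$, (H3) bounds the sum of $\alpha_v^2$ over $2^k\le|v|<2^{k+1}$ by $C(2^{kd}m)^{1-2a}$. The sum of $\alpha_v$ over this range is thus at most $C2^{kd(1-a)}m^{1/2-a}$. Hence $\sum_v\alpha_v\le Cm^{1/2-a}$. By the Efron-Stein and Young inequalities, the variance is at most
$$\sum_u\Big(\sum_j|\Lambda_j|^{1/2}\alpha_{j-u}\Big)^2\le|\Lambda|\Big(\sum_v\alpha_v\Big)^2.\qquad\square$$

To treat the two estimators together, let $\mu=N$ for the density and $\mu=N+2$ for the regression. Put
$$\gamma=\mu(2a-1)-N-2,\qquad\beta=\mu+\frac{2N\gamma}{N-2}\quad(N\ge3).\tag{8}$$
For $\mu=N$, the inequalities $\gamma>0$ and $\gamma>N-2$ read $a>1+1/N$ and $a>3/2$, and $\beta=\beta_D$. For $\mu=N+2$, they read $a>1$ and $a>(3N+2)/(2N+4)$, and $\beta=\beta_R$. In both cases $\gamma>0$ implies $a>1$.

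Fix $\vartheta\in(0,1)$. For $2b\le\rho\le\infty$, define
$$h(z)=\frac{\mathbb 1_{\|z-x\|\le\rho}}{(b+\|z-x\|)^2},\qquad H=\min\{\rho,1\}^{N-2}+b^{N-2-\vartheta}.$$
Every $g\in\mathcal G(b)$ satisfies
$$|g(y)-g(z)|\le2\big(h(y)+h(z)\big)^{1/2}\|y-z\|,\tag{9}$$
$$|g(y)-g(z)|\le3h(z)^{1/2}\|y-z\|+4\rho^{-2}\|y-z\|^2.\tag{10}$$
Inequality (9) holds because $h\ge1/(4b^2)$ on $\mathbb B(b)$. For (10), let $\tau=\|z-x\|$. If $\tau\le2b$, use the Lipschitz property. If $\tau>2b$, the left side is at most 1, and it vanishes unless $\|y-z\|\ge\tau-b$. We then use $\tau-b\ge(\tau+b)/3$ when $\tau\le\rho$, and $\tau-b\ge\rho/2$ when $\tau>\rho$.

Inequality (9) is a pointwise gradient bound of the kind used by Hajłasz [9]. The advantage of (10) is that $h$ is evaluated at only one of the two points.

**Lemma 3** *Let $\gamma>0$. There are $C_0,c_0>0$ such that, for all small $b$, all $2b\le\rho\le\infty$ and every cube $Q$ with $|Q|\ge b^{-\mu}/\log(1/b)$,*
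$$\mathbb P\Big(\sum_{i\in Q}h(X_i)>C_0|Q|H\Big)\le b^{2c_0}.$$

*Proof.* If $N\le2$, then $\mathbb E h(X_0)\le Cb^{N-2}\log(1/b)$, and Markov's inequality suffices.

Let $N\ge3$ and $\tau_0=b^{1-\vartheta/(2N)}$. The points in $\mathbb B(\tau_0)$ contribute at most $C|Q|\tau_0^{N-2}\le C|Q|b^{N-2-\vartheta/2}$ in mean. Their contribution therefore exceeds $|Q|H$ with probability at most $Cb^{\vartheta/2}$.

Let $\tau=2^{-k}\in[\tau_0,1]$. The function $(1-\|y-x\|/(2\tau))_+$ belongs to $\mathcal G(2\tau)$ and is at least $1/2$ on $\mathbb B(\tau)$. Apply (6) to it, with blocks of volume of order $b^{-\mu'}$, where $(N+2)/(2a-1)<\mu'<\mu$. Since $|Q|\tau^N\ge b^{-\vartheta/2}/\log(1/b)$, each of the three terms in (6) is $O(b^c)$. Thus, outside an event of probability $Cb^c\log(1/b)$, each of these balls $\mathbb B(\tau)$ contains at most $C|Q|\tau^N$ points.

In that case the points of $\mathbb B(1)\setminus\mathbb B(\tau_0)$ contribute at most
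$$C|Q|\sum_{\tau=2^{-k}\le\min\{2\rho,1\}}\tau^{N-2}\le C|Q|H.$$
The points outside $\mathbb B(1)$ contribute at most $|Q|\mathbb 1_{\rho>1}\le|Q|H$. □

For $t>0$, let $\Psi(u)=\min\{u^2,t|u|\}$. Since $\sqrt\Psi$ is subadditive,
$$\Psi(u_1+\dots+u_k)\le k\sum_{j=1}^k\Psi(u_j).\tag{11}$$
For independent centred variables $Z_j$ we also have
$$\mathbb E\Psi\Big(\sum_jZ_j\Big)\le4\sum_j\mathbb E\Psi(Z_j).\tag{12}$$
To see this, split $Z_j$ according to whether $|Z_j|\le t$, centre both parts, and use $\Psi(u+v)\le2u^2+2t|v|$.

We now come to the main estimate. A direct use of Lemma 2 would give $b^{-2}$ in place of the factor $H$ below.

**Proposition 1** *Let $\gamma>0$. For all small $b$, all $g\in\mathcal G(b)$, $2b\le\rho\le\infty$ and $t>0$, all $m=\ell^d\in[b^{-\mu}/\log(1/b),\,b^{-\mu}]$ and every finite $\Lambda$,*
$$\mathbb E\Psi\big(S(\Lambda)-S^{[\ell]}(\Lambda)\big)\le C|\Lambda|\,\mathcal E,$$
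*where*
$$\mathcal E=mb^{2N}+(b^{-2}+t\rho^{-2})m^{1-2a}+Hm^{2-2a}.$$

*Proof.* Put $Z(\Lambda)=S(\Lambda)-S^{[\ell]}(\Lambda)$, $L=\lfloor b^{-c_0/d}\rfloor$, $\ell_k=L^k\ell$ and $m_k=\ell_k^d$. For small $b$ we have $b^{-c_0/2}\le L^d\le b^{-c_0}$. Fix an integer $J$ with $c_0J(a-1)\ge N+2$. Let $v_k$ be the supremum of $\mathbb E\Psi(Z(\Lambda))/|\Lambda|$ over the nonempty sets $\Lambda$ contained in an $\ell_k$-block. By (7), $v_0\le C\mathcal E$.

*Step 1: a decomposition.* Fix $k\le J$ and split a finite set $\Lambda$ into its intersections $\Lambda_j$ with the $\ell_k$-blocks. Write $Z(\Lambda_j)=\Delta_j+\widetilde Z_j$, where
$$\Delta_j=S(\Lambda_j)-S^{[\ell_k]}(\Lambda_j),\qquad\widetilde Z_j=S^{[\ell_k]}(\Lambda_j)-S^{[\ell]}(\Lambda_j).$$
If $k=0$, then $\widetilde Z_j=0$. If $k\ge1$, the innovations replaced in forming $S^{[\ell_k]}(\Lambda_j)$ do not enter $S^{[\ell]}(\Lambda_j)$, so $\widetilde Z_j$ has the law of $Z(\Lambda_j)$. The $\widetilde Z_j$ are centred, and they are independent within each residue class. By (11) and (12),
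$$\mathbb E\Psi\Big(\sum_j\widetilde Z_j\Big)\le Cv_k|\Lambda|,\qquad\mathbb E\Psi(\Delta_j)\le4v_k|\Lambda_j|.\tag{13}$$

In Steps 2 and 3 we assume that $k<J$ and that $\Lambda$ lies in one $\ell_{k+1}$-block. There are then at most $b^{-c_0}$ nonempty sets $\Lambda_j$.

*Step 2: regular blocks.* Call $z\in(\mathbb R^N)^{\Lambda_j}$ *regular* if $\sum_ih(z_i)\le C_0m_kH$, and let $U_j(y)$ be the distance from $y$ to the set of regular points. Put $\lambda=3(C_0m_kH)^{1/2}$.

By (9), the map $z\mapsto\sum_ig(z_i)$ is $\lambda$-Lipschitz on the regular set. Its restriction to that set therefore has a $\lambda$-Lipschitz extension $F_j$ to the whole space (McShane [12]). Compare an arbitrary $y$ with a regular $z$ by means of (10), and take the infimum over $z$. This gives
$$\Big|\sum_ig(y_i)-F_j(y)\Big|\le2\lambda U_j(y)+4\rho^{-2}U_j(y)^2.\tag{14}$$

Write $\mathbf X_j=X_{\Lambda_j}$, $\widetilde{\mathbf X}_j=X^{[\ell_k]}_{\Lambda_j}$ and $D_j=\|\mathbf X_j-\widetilde{\mathbf X}_j\|$. By (4), $\sum_j\mathbb ED_j^2\le C|\Lambda|m_k^{1-2a}$. Let $\chi_j$ be the indicator that $\widetilde{\mathbf X}_j$ is regular, and put
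$$W_j=\lambda^{-1}\chi_j\big(F_j(\mathbf X_j)-F_j(\widetilde{\mathbf X}_j)\big),\qquad W_j'=\chi_jU_j(\mathbf X_j)=\chi_j\big(U_j(\mathbf X_j)-U_j(\widetilde{\mathbf X}_j)\big).$$
Since $W_j'\le D_j$, inequality (14) yields
$$\Big|\sum_j\chi_j\Delta_j\Big|\le\lambda\Big|\sum_jW_j\Big|+2\lambda\sum_jW_j'+4\rho^{-2}\sum_jD_j^2.$$

By Lemma 2, the variances of $\sum_jW_j$ and $\sum_jW'_j$ are at most $C|\Lambda|m_k^{1-2a}$. To bound their means, note that $F_j(\mathbf X_j)-F_j(\widetilde{\mathbf X}_j)$ is centred, and that $W'_j=0$ when $\mathbf X_j$ is regular. Lemma 3 and the Cauchy-Schwarz inequality then bound both $|\mathbb EW_j|$ and $\mathbb EW_j'$ by $b^{c_0}(\mathbb ED_j^2)^{1/2}$. As there are at most $b^{-c_0}$ terms, the squared mean of each sum is at most $\sum_j\mathbb ED_j^2$. Therefore
$$\mathbb E\Psi\Big(\sum_j\chi_j\Delta_j\Big)\le C|\Lambda|(m_kH+t\rho^{-2})m_k^{1-2a}\le C|\Lambda|\mathcal E.\tag{15}$$

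*Step 3: irregular blocks.* Fix an integer $q$ with $c_0q\ge\mu+c_0J+2N$. The $\chi_j$ are independent within each residue class. By Lemma 3, the probability that more than $3^dq$ of them vanish is at most $3^d(b^{-c_0}b^{2c_0})^q$. Outside this event we apply (11), and on it we use $\sum_j|\Delta_j|\le2|\Lambda|$. Since $|\Lambda|\le b^{-\mu-c_0J}$, we obtain from (13)
$$\mathbb E\Psi\Big(\sum_j(1-\chi_j)\Delta_j\Big)\le3^dq\sum_j\mathbb E\Psi(\Delta_j)+C|\Lambda|^2b^{c_0q}\le C|\Lambda|(v_k+b^{2N}).\tag{16}$$
Together, (13), (15) and (16) give $v_{k+1}\le C(v_k+\mathcal E)$. The number $J$ does not depend on $b$, so $v_J\le C\mathcal E$.

*Step 4: the last scale.* Let $\Lambda$ be arbitrary and take $k=J$ in Step 1. The map $z\mapsto\sum_{i\in\Lambda_j}g(z_i)$ is $(m_J^{1/2}/b)$-Lipschitz on the whole space. By Lemma 2 with $\chi_j=1$ and the choice of $J$,
$$\mathbb E\Big(\sum_j\Delta_j\Big)^2\le C|\Lambda|b^{-2}m_J^{2-2a}\le C|\Lambda|b^Nm^{2-2a}\le C|\Lambda|\mathcal E.$$
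Combined with (13), this proves the proposition. □

From now on, put $t_n=(|\Lambda_n|b_n^{2N-\mu})^{1/2}$.

**Lemma 4** *Let $\gamma>0$, $b_n\to0$ and $g_n\in\mathcal G(b_n)$. If $\gamma\le N-2$, assume also that $|\Lambda_n|b_n^\beta\to0$. Then one can choose $m=\ell^d$, depending on $n$, such that*
$$mb_n^\mu\to0,\qquad m^{2a-1}b_n^{N+2}\to\infty,\qquad t_n^{-1}\big(S(\Lambda_n)-S^{[\ell]}(\Lambda_n)\big)\xrightarrow{\ \mathbb P\ }0.$$

*Proof.* Write $b=b_n$, and take $t=t_n$ and $\vartheta<\min\{\gamma,1\}$. Choose $\ell$ so that $e=mb^\mu$ tends to zero and $e\ge1/\log(1/b)$. Then $m^{2a-1}b^{N+2}=e^{2a-1}b^{-\gamma}\to\infty$. By Proposition 1 and Markov's inequality, it suffices to show that
$$\frac{|\Lambda_n|\mathcal E}{t^2}=e+e^{1-2a}b^{\gamma+\mu-N}+e^{1-2a}t\rho^{-2}b^{\gamma+2+\mu-N}+e^{2-2a}Hb^{\gamma+2-N}$$
tends to zero. The first two terms do. If $\gamma>N-2$, take $\rho=\infty$. The third term then vanishes and the fourth tends to zero.

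If $\gamma\le N-2$, take $\rho=e^{2a}b^{1-\gamma/(N-2)}$, which exceeds $2b$ for large $n$. The fourth term is at most $e^2+e^{2-2a}b^{\gamma-\vartheta}$. The third equals $e^{1-6a}(|\Lambda_n|b^\beta)^{1/2}$, and it tends to zero if $e$ decreases slowly enough. □

We now construct the fields used in Theorem 3. Fix a smooth compactly supported density $f$ equal to a constant $f_0>0$ on $\mathbb B(3)$. Put
$$\psi_0(u)=\mathrm K(-u),\qquad\psi_1(u)=(u_1-\bar u)\psi_0(u),\qquad\bar u=\int u_1\psi_0(u)\,du,$$
where $u_1$ is the first coordinate of $u$.

Choose a closed ball $A$, with centre $w\neq0$ and radius less than $\|w\|/2$, on which $\psi_1$ does not vanish. Both $\psi_0$ and $\psi_1$ have constant sign on $A$ and are bounded away from zero there. Let $B$ be the ball of the same radius centred at $-2w/\|w\|$. The two balls lie in opposite open half-spaces, and $1<\|u\|<3$ on $B$. Fix $c_A\in(0,1/2]$ such that $c_A<\|u\|\le1$ on $A$.

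Let $b_k$, $\rho_k$, $\pi_k$ and $m_k=\ell_k^d$, $k\ge1$, now denote any parameters satisfying
$$\begin{gathered}b_k\le\rho_k\le1,\qquad0<\pi_k\le\tfrac12(b_k/\rho_k)^{2N},\qquad b_{k+1}\le c_Ab_k,\qquad\ell_{k+1}\ge2\ell_k,\\ \sup_k\,\pi_k\rho_k^{N+2}m_k^{2a-1}<\infty.\end{gathered}\tag{17}$$
Put $A_k=x+b_kA$ and $B_k=x+\rho_kB$. Each $A_k$ is disjoint from the other $A_l$ and from every $B_l$.

Declare each site a *$k$-trigger* with probability $\nu_k$, independently over sites and over $k$, where $1-(1-\nu_k)^{m_k}=\pi_k$. Note that $\nu_k\le2\pi_k/m_k$. A site is *$k$-active* if it lies in $s+[0,\ell_k)^d$ for some $k$-trigger $s$. This has probability $\pi_k$.

Start from iid points $\xi_i^0$ with density $f$, and obtain $\xi_i^k$ from $\xi_i^{k-1}$ as follows.

- If $\xi_i^{k-1}\in B_k$ and $i$ is $k$-active, move it to a uniform point of $A_k$.
- If $\xi_i^{k-1}\in A_k$, move it with probability $\pi_k(\rho_k/b_k)^N$ to a uniform point of $B_k$.
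- In all other cases, leave it in place.

All coins and uniform points are independent and are drawn in advance at their own site. The innovation $\varepsilon_i$ consists of these variables, $\xi_i^0$ and the trigger indicators at $i$. It can be coded by one real random variable.

The two moves exchange equal masses between $A_k$ and $B_k$, each spread uniformly, so every $\xi_i^k$ has density $f$. A point moves at step $k$ with probability at most $Cb_k^N$. Hence $\xi_i^k$ is almost surely eventually constant, and its final value $X_i$ defines a field of the form (1) with density $f$.

**Lemma 5** *The pair densities of $X$ and of all the fields $\xi^k$ are bounded by a constant depending only on $N$ and $f$. Moreover $\delta_i=O(|i|^{-ad})$.*

*Proof.* Given all the triggers, different sites are independent. Before step $k$, the conditional density of a point equals $f_0$ on $A_k$, so step $k$ adds at most $\pi_kf_0$ to its density on $B_k$. If $y\in B_k$, then $b_k<\|y-x\|$ and $\pi_k\le(3b_k/\|y-x\|)^{2N}$. Since $b_k$ decreases geometrically, $\sum_k\pi_k\mathbb 1_{B_k}\le C$.

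It follows that, at every stage and in the limit, the conditional density at site $i$ is at most
$$C+C\sum_k(\rho_k/b_k)^N\,\mathbb 1_{\{i\text{ is }k\text{-active}\}}\,\mathbb 1_{A_k}(y).$$
By (17), this has a bounded second moment for each $y$. The Cauchy-Schwarz inequality then bounds the pair densities.

Now resample $\varepsilon_0$ and let $i\ne0$. For the two trajectories at $i$ to separate first at step $k$, we need $|i|<\ell_k$ and $\xi_i^{k-1}\in B_k$, and the origin must be a $k$-trigger in one of the two configurations. This has probability at most $C\nu_k\rho_k^N$, and both final values then lie in $\mathbb B(3\rho_k)$. Thus
$$\delta_i^2\le C\sum_{k:\,\ell_k>|i|}\frac{\pi_k\rho_k^{N+2}}{m_k}=O\Big(\sum_{k:\,\ell_k>|i|}m_k^{-2a}\Big)=O(|i|^{-2ad}).\qquad\square$$

**Lemma 6** *Suppose that $\pi_k=\frac12(b_k/\rho_k)^{2N}$ and $m_k\rho_k^N\ge1$. Let $\Lambda$ be a cube with $|\Lambda|\ge2^dm_k/\pi_k$, let $\psi\in\{\psi_0,\psi_1\}$, and put $\Sigma=\sum_{i\in\Lambda}\psi((\xi_i^k-x)/b_k)$. Then, for every real $z$,*
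$$\mathbb P\big(|\Sigma-z|\ge c_1(|\Lambda|m_k)^{1/2}b_k^N\big)\ge c_1,$$
*where $c_1>0$ does not depend on the parameters in (17).*

*Proof.* We drop the index $k$ from the parameters. We use the Paley-Zygmund inequality $\mathbb P(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$, valid for $Z\ge0$.

The cube $\Lambda$ contains $p\ge|\Lambda|/(4^dm)$ disjoint cubes of side $2\ell$, and $p\pi\ge2^{-d}$. Let $P_j$ be the lower corner cube of side $\ell$ in the $j$-th of them. Resample the $k$-triggers in $\bigcup_jP_j$, and let $\Sigma'$ be the resulting sum. The zones $P_j+[0,\ell)^d$ are disjoint, so $\Sigma'-\Sigma=\sum_j\Delta_j$, where $\Delta_j$ is the change in zone $j$.

Exchanging the old and new triggers in $P_j$ preserves the joint law and changes the sign of $\Delta_j$ alone. Given their absolute values, the $\Delta_j$ therefore have independent symmetric signs. The Paley-Zygmund inequality, applied to the square of their sum, gives
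$$\mathbb P\Big((\Sigma'-\Sigma)^2\ge\tfrac12\sum_j\Delta_j^2\ \Big|\ (|\Delta_j|)_j\Big)\ge\tfrac1{12}.\tag{18}$$

With probability at least $(1-\pi)^{3^d}\pi$, no site of zone $j$ was $k$-active and $P_j$ receives a new trigger. Let $s$ be the first such trigger in a fixed order. The field $\xi^{k-1}$ is independent of the old and new $k$-triggers. So, given these, the number of $i\in s+[0,\ell)^d$ with $\xi_i^{k-1}\in B_k$ has mean of order $m\rho^N$. By Lemma 5, its second moment is at most $C(m\rho^N)^2$. All these points now move to $A_k$, where the summand has constant sign, from $B_k$, where it vanishes.

Hence there is an event $E_j$, with $\mathbb P(E_j)\ge c\pi$, on which $P_j$ has a new trigger and $|\Delta_j|\ge cm\rho^N$. The number of events $E_j$ that occur has mean at least $cp\pi$ and second moment at most $p\pi+(p\pi)^2\le C(p\pi)^2$. Thus, with probability at least $c$,
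$$\sum_j\Delta_j^2\ge cp\pi(m\rho^N)^2\ge c|\Lambda|mb^{2N}.$$
We conclude by (18), since $\Sigma$ and $\Sigma'$ have the same law. □

## 5 Proofs of Theorems

*Proof of Theorem 1.* Write $b=b_n$ and $\bar r_n=\mathbb E[\varphi_n(x)]/\mathbb E[f_n(x)]$. We have $\mathbb E[f_n(x)]\to f(x)$ and $\bar r_n=r(x)+O(b)$. On the event $f_n(x)\ne0$,
$$\sqrt{|\Lambda_n|b^N}\,(r_n(x)-\bar r_n)=\frac{\Gamma_n+\Theta_n}{f_n(x)},\tag{19}$$
where
$$\Gamma_n=\frac{\sum_{i\in\Lambda_n}(Y_i-r(X_i))\mathrm K_i}{\sqrt{|\Lambda_n|b^N}},\qquad\Theta_n=\frac{\sum_{i\in\Lambda_n}(r(X_i)-\bar r_n)\mathrm K_i}{\sqrt{|\Lambda_n|b^N}}.$$

Since $|\Lambda_n|^{2a-1}b^{N+2}\to\infty$, we can choose $m=o(|\Lambda_n|)$ with $m^{2a-1}b^{N+2}\to\infty$. Applying (6) to multiples of $\mathrm K$ and $\mathrm K^2$, we get
$$f_n(x)\xrightarrow{\ \mathbb P\ }f(x),\qquad\frac{\sum_{i\in\Lambda_n}\mathrm K_i^2}{|\Lambda_n|b^N}\xrightarrow{\ \mathbb P\ }f(x)\int\mathrm K^2.\tag{20}$$

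Given the field $X$, the summands of $\Gamma_n$ are independent and centred. By (H4) and (20), the conditional variance of $\Gamma_n$ tends in probability to $V(x)f(x)\int\mathrm K^2$. For $u>0$, its conditional Lindeberg sum at level $u$ is at most
$$\frac{\sum_{i\in\Lambda_n}\mathrm K_i^2}{|\Lambda_n|b^N}\ \sup_{y\in\mathbb B(b)}\mathbb E\Big[(R(y,\eta_0)-r(y))^2\,\mathbb 1_{|R(y,\eta_0)-r(y)|>cu\sqrt{|\Lambda_n|b^N}}\Big],$$
which tends to zero in probability. Lindeberg's theorem, applied conditionally, gives
$$\Gamma_n\xrightarrow{Law}\mathcal N\Big(0,V(x)f(x)\int\mathrm K^2\Big).\tag{21}$$
Note that (20) and (21) use only the first bandwidth requirement in (R), and that they remain valid for $a=1$.

For a large enough constant $C$, the function
$$g_n(y)=(Cb)^{-1}(r(y)-\bar r_n)\,\mathrm K((x-y)/b)$$
belongs to $\mathcal G(b)$, and $\mathbb Eg_n(X_0)=0$. With $\mu=N+2$ we have $\Theta_n=CS(\Lambda_n)/t_n$. By (R) and (8), Lemma 4 applies. For the block size it provides, (5) gives
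$$t_n^{-2}\,\mathrm{Var}\,S^{[\ell]}(\Lambda_n)\le C(b^2+mb^{N+2})\to0.$$
Hence $\Theta_n\to0$ in probability, and (2) follows from (19)–(21). □

*Proof of Theorem 2.* Write $b=b_n$ and $\Lambda=\Lambda_n$. Take $\mu=N$ and $g_n(y)=C^{-1}\mathrm K((x-y)/b)\in\mathcal G(b)$, and choose $\ell$ by Lemma 4. It suffices to prove the central limit theorem for $S^{[\ell]}(\Lambda)=\sum_j\widetilde S_j$, where $\widetilde S_j=S^{[\ell]}(\Lambda_j)$. The field $(\widetilde S_j)$ is 2-dependent.

Uniformly in $j$, we have $\mathbb E\widetilde S_j^2\le C|\Lambda_j|b^N$, and (7) gives $\mathbb E(\widetilde S_j-S(\Lambda_j))^2=o(|\Lambda_j|b^N)$. Therefore
$$\mathrm{Var}\sum_j\widetilde S_j=\sum_{|j-j'|\le2}\mathrm{Cov}\big(S(\Lambda_j),S(\Lambda_{j'})\big)+o(|\Lambda|b^N)=|\Lambda|\,\mathbb Eg_n(X_0)^2+o(|\Lambda|b^N).$$
The last equality follows from (H2) and $mb^N\to0$. After normalization, this is the variance required in (3).

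Let $T_j$ count the $i\in\Lambda_j$ with $X_i^{[\ell]}\in\mathbb B(b)$, and put $Z_j=\widetilde S_j\mathbb 1_{T_j\le1}$. Then
$$\mathbb E(\widetilde S_j-Z_j)^2\le2\,\mathbb E[T_j(T_j-1)]\le C|\Lambda_j|mb^{2N},$$
so $\mathrm{Var}\sum_j(\widetilde S_j-Z_j)=o(|\Lambda|b^N)$. Since $|Z_j|\le1$, we also have $\sum_j\mathbb E|Z_j-\mathbb EZ_j|^3\le C|\Lambda|b^N$.

By Theorem 2.6 of Chen and Shao [4], a standardized finite sum of a 2-dependent field on $\mathbb Z^d$ is within Kolmogorov distance
$$C\sum_j\mathbb E|Z_j-\mathbb EZ_j|^3\Big/\Big(\mathrm{Var}\sum_jZ_j\Big)^{3/2}$$
of the standard normal law. Here this bound is $O((|\Lambda|b^N)^{-1/2})$, which tends to zero. □

*Proof of Theorem 3.* We use the construction of Section 4 along a subsequence $(n_k)$, with $b_k$ standing for $b_{n_k}$. In every case below, $m_k\to\infty$. By thinning the subsequence we may therefore assume that $b_{k+1}\le c_Ab_k$, $\ell_{k+1}\ge2\ell_k$ and $|\Lambda_{n_k}|b_{k+1}^N\to0$. Then
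$$\mathbb P\big(X_i=\xi_i^k\text{ for all }i\in\Lambda_{n_k}\big)\to1.\tag{22}$$
Once (17) is checked, Lemma 5 shows that the field has the required properties.

*Case 1: part (i), when $|\Lambda_n|^{2a-1}b_n^{N+2}$ is bounded along a subsequence.* Take $\rho_k=b_k$, $m_k=|\Lambda_{n_k}|$ and $\pi_k=\pi$, a constant in $(0,1/2]$. Then (17) holds. Let $Y_i=\eta_i$ be standard normal.

Given $X$, the left side of (2) is a centred normal variable. Its variance $s_n^2$ equals $|\Lambda_n|b_n^N\sum_i\mathrm K_i^2/(\sum_i\mathrm K_i)^2$ when $f_n(x)\ne0$. By the continuity theorem for Laplace transforms, (2) would imply $s_n^2\to f_0^{-1}\int\mathrm K^2$ in probability.

With probability at least $(1-\pi)^{2^d}$, no site of $\Lambda_{n_k}$ is $k$-active. The steps before $k$ do not affect $\mathbb B(b_k)$. So, conditionally on this event, the variables $\mathrm K((x-\xi_i^k)/b_k)$, $i\in\Lambda_{n_k}$, are iid, and $\xi_i^k$ has density $f_0(1-\pi\mathbb 1_{A_k})$ on $\mathbb B(b_k)$. By Chebyshev's inequality and (22), $s_{n_k}^2$ converges in conditional probability to
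$$\frac{\int\mathrm K^2-\pi\int_A\psi_0^2}{f_0\,\big(1-\pi\int_A\psi_0\big)^2},$$
provided the denominator is nonzero. Since $\int_A\psi_0\ne0$, this quantity is well defined and differs from $f_0^{-1}\int\mathrm K^2$ for all but finitely many $\pi$. For any such $\pi$, (2) fails.

*Case 2: all other situations.* Take $\mu=N+2$ for part (i) and $\mu=N$ for part (ii). By (8), one of the following holds:

(a) $\gamma\le0$ and $|\Lambda_n|b_n^\mu\to\infty$;

(b) $0<\gamma\le N-2$, and $|\Lambda_n|b_n^\beta$ is bounded away from zero along a subsequence.

Fix $M\ge1$, and take $\ell_k=\lceil(Mb_k^{-\mu})^{1/d}\rceil$ and $\pi_k=\frac12(b_k/\rho_k)^{2N}$. In case (a), take $\rho_k=b_k$. In case (b), take $\rho_k=ub_k^{1-\gamma/(N-2)}$ with a constant $u\in(0,1]$, so that $b_k\le\rho_k\le1$ for small $b_k$. In both cases
$$\pi_k\rho_k^{N+2}=\tfrac12b_k^{N+2}(b_k/\rho_k)^{N-2}=O(b_k^{N+2+\gamma})=O(m_k^{1-2a}),$$
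so (17) holds.

Also $m_k\rho_k^N\ge1$. The ratio $m_k/\pi_k$ is at most $CMb_k^{-\mu}$ in case (a), and at most $CMu^{2N}b_k^{-\beta}$ in case (b). Choosing $u$ small, we get $|\Lambda_{n_k}|\ge2^dm_k/\pi_k$ for large $k$. By Lemma 6 and (22), for $\psi\in\{\psi_0,\psi_1\}$ and any real numbers $z_k$,
$$\liminf_{k\to\infty}\mathbb P\Big(\Big|\sum_{i\in\Lambda_{n_k}}\psi\Big(\frac{X_i-x}{b_k}\Big)-z_k\Big|\ge c_1\sqrt M\,t_{n_k}\Big)\ge c_1,\tag{23}$$
where $c_1$ does not depend on $M$.

For part (ii), take $\psi=\psi_0$. If $M$ is large, (23) is incompatible with (3).

For part (i), let $Y_i=r(X_i)+\eta_i$ with $r(y)=y_1-x_1$ and $\eta_i$ standard normal. Then $\bar r_n=\bar ub_n$ for large $n$, and
$$\Theta_n=t_n^{-1}\sum_{i\in\Lambda_n}\psi_1\big((X_i-x)/b_n\big).$$
As we are not in Case 1, (20) and (21) hold. If (2) held as well, (19) would give
$$\limsup_{n\to\infty}\mathbb P(|\Theta_n|\ge z)\le2\,\mathbb P\Big(\big|\mathcal N\big(0,f_0\textstyle\int\mathrm K^2\big)\big|\ge z/2\Big)\qquad\text{for all }z>0.$$
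The right side does not depend on $M$. Taking $z=c_1\sqrt M$ with $M$ large contradicts (23). □
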